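# HOW MUCH CAN DECOUPLED BACKPROPAGATION ACCELERATE ADVERSARIAL EXAMPLE GENERATION? EXACT ANSWERS FOR WIDE RANDOM VERTICAL FEDERATED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generating adversarial examples in Vertical Federated Learning (VFL) is slow because every gradient must cross all participants. DecVFAL shortens the wait with lazy local steps and delayed gradients. Its analysis assumes strong concavity and does not determine how strong an attack stale information permits. We answer this question exactly, without concavity, for networks with Gaussian weights, normalized inputs of dimension $d\to\infty$, and hidden layers much wider than $d$. For any fixed number of clients, an $\ell_2$ or $\ell_\infty$ budget, and *every fixed asynchronous schedule* of layer evaluations, we determine the largest output that an attack can reach. The upper bound covers all algorithms making $o(d)$ matrix–vector products, and a protocol with layer-wise stale messages matches it. For a single chain of nonlinear layers and an $\ell_2$ budget, we derive sharp convergence rates for periodic schedules, except at one critical radius. These rates reveal a phase transition. With $L$ identical layers, equal link latencies and a regular activation, the high-accuracy speedup from decoupling is $\Theta(L)$ when gradients vanish with depth, $\Theta(1)$ at the edge of chaos (which includes ReLU), and $1+O(1/L)$ when gradients explode.

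## 1 INTRODUCTION

In VFL, several clients hold different features of the same samples. Each client runs the lower layers of a network, and a server combines their outputs. *Adversarial training* makes such a model robust by maximizing the loss over input perturbations before each parameter update (Madry et al., 2018). The maximization needs many gradients, and each layer waits for its neighbors while a gradient is computed.

Two mechanisms reduce this waiting. *Lazy backpropagation* takes several steps in the bottom module with a frozen upstream derivative (Zhang et al., 2019). *Decoupled parallel backpropagation* runs all modules at once on delayed derivatives (Huo et al., 2018). DecVFAL (Anonymous, n.d.) combines them, and its timing analysis divides the cost of a propagation by the number of modules.

However, a stale propagation carries less information than a fresh one, so higher throughput need not give a strong attack sooner. The guarantees of Seidman et al. (2020) and of DecVFAL do not settle the matter. They concern particular algorithms, assume a strongly concave loss, and contain an error term that does not vanish. This leaves the basic question open:

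*Given a pattern of lazy, delayed and parallel layer evaluations, what is the strongest attack that it permits, and how much time does it save?*

We answer it for wide networks at Gaussian initialization, a standard model in the theory of adversarial examples. The perturbation may be a constant fraction of the input, so the objective is in general neither concave nor close to linear.

**Contributions.** **(i)** We determine the optimal attack value of every fixed schedule, for several clients and for $\ell_2$ or $\ell_\infty$ budgets (Theorem 1). The upper bound allows arbitrary messages, arbitrary computation on the answers, and $o(d)$ layer evaluations. **(ii)** For one chain and an $\ell_2$ budget, we find sharp rates for periodic schedules at every noncritical radius (Theorem 2). Above the critical radius, laziness and parallelism enter as two separate terms of an explicit effective delay (Corollary 1). **(iii)** For deep chains of identical regular layers with equal latencies, we show that the high-accuracy speedup is proportional to depth exactly when gradients vanish exponentially with depth. Otherwise it is bounded (Theorem 3).

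## 2 RELATED WORKS

**Decoupled Training.** Colin et al. (2019) proved that pipelining cannot improve the worst-case order of smooth optimization for linear-span methods. Their bound uses a constructed instance and holds up to constants. We instead evaluate each schedule exactly on a natural distribution of networks, and we make no span assumption.

**Attacks on Random Networks.** A single gradient step of vanishing relative size flips the sign of a random network (Bubeck et al., 2021; Bartlett et al., 2021; Montanari & Wu, 2022). We study the inner problem of adversarial training, which maximizes the output over a ball of constant relative radius. Like Montanari & Wu, we use Gaussian conditioning.

**Optimization of Random Functions.** Our attack borrows the orthogonal increments of Subag (2021) and Montanari (2019). The Brownian control formulation follows El Alaoui et al. (2021). Matching hardness for Lipschitz algorithms is known for spin glasses (Huang & Sellke, 2022) and related models (Huang et al., 2026; Montanari & Subag, 2026). Our limiting value $V_\infty$ has the form of the known spherical algorithmic threshold. Benning & Döring (2026) show that a given gradient-span method makes deterministic progress on Gaussian functions. What is new here is the exact dependence of the optimum on the schedule when every layer has its own staleness.

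**Signal Propagation.** We use the dual activations of Daniely et al. (2016) and the order-to-chaos parameter of Poole et al. (2016) and Schoenholz et al. (2017). Iterated dual activations are generating functions of branching processes (Liang & Tran-Bach, 2022), which guides the estimates behind Theorem 3.

## 3 PROBLEM DEFINITION

**Notations.** The network is a tree with root $o$. Its leaves $c=1,\dots,C$ are the clients' inputs, each of dimension $n_c=d$. Each inner node $v$, including $o$, is a hidden layer of width $n_v$. A node $u$ with parent $v$, written $u\to v$, has a matrix $W_u\in\mathbb R^{n_v\times n_u}$ and a weight $\lambda_u=1/\#\{\text{children of }v\}$. The network computes

$$a_c=\frac{x_c}{\|x_c\|},\qquad z_v=\sum_{u\to v}\sqrt{\lambda_u}\,W_ua_u,\qquad a_v=\frac{\sigma_v(z_v)}{\sqrt{n_v}},\qquad F(x)=\langle w,a_o\rangle .$$

Throughout, $\xi$ denotes a standard normal variable.

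**Assumption 1.** All entries of $w$ and the $W_u$ are independent $N(0,1)$. Each $\sigma_v$ is Lipschitz, is $C^1$ outside a finite set, and satisfies $\mathbb E\sigma_v(\xi)^2=1$.

**Assumption 2.** The tree and activations are fixed, $d\to\infty$, and $n_v/d\to\infty$ for every hidden layer. The clean features $x_c^0$ have a fixed histogram $\mu_c$ with second moment 1.

**Adversarial Example Generation.** Fix $p\in\{2,\infty\}$ and $0<\epsilon<1$. The attacker maximizes $F(x^0+\eta)$ subject to $\|\eta_c\|_p\le\epsilon d^{1/p}$ for every client. By sign symmetry, this is the inner problem of adversarial training for a binary label and a monotone margin loss.

**Schedules.** A *forward call* on $W_u$ returns $W_uy$ for a chosen vector $y$, and a *backward call* returns $W_u^\top y$. The *type* of a call is its matrix and direction. A *schedule* $S$ is a finite set of typed calls with a partial order $\prec$, fixed in advance, in which calls on the same matrix are totally ordered. The relation $j\prec i$ means that the answer to $j$ is available when $i$ starts.

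An *attack on $S$* chooses the vector for call $i$ as any measurable function of $x^0$, $w$, a shared random seed, and the answers to calls $j\prec i$. Its output may depend on all the answers. This includes PGD, lazy and delayed gradients, compression, and zeroth-order estimation.

## 4 METHODOLOGY

### 4.1 WHAT A SCHEDULE REVEALS

We track how much of the *final* activations and derivatives is determined at each call. For $q\in[0,1]$, define

$$f^{[q]}(z)=\mathbb Ef(z+\sqrt{1-q}\,\xi),\qquad \kappa_v(q)=\mathbb E\big[\sigma_v^{[q]}(\sqrt q\,\xi)^2\big].$$

A *plan* for client $c$ describes one typical coordinate. It consists of a filtration $(\mathcal F_\gamma)_{\gamma\ge0}$, a standard $\mathcal F$-Brownian motion $B_c$, an $\mathcal F_0$-measurable $X_c^0\sim\mu_c$, and a random variable $\eta$ with $\|\eta\|_{L^p}\le\epsilon$. Put

$$X_c=\frac{X_c^0+\eta}{\|X_c^0+\eta\|_{L^2}},\qquad m_c(\gamma)=\mathbb E\big[\mathbb E[X_c\mid\mathcal F_\gamma]^2\big].$$

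The plans assign a *level* $\ell(i)$ to each call. Let $\mathrm{fw}_u(i)$ and $\mathrm{bw}_u(i)$ be the last forward and backward calls on $W_u$ that precede $i$. A missing call has level 0. Write

$$q_v(i)=\sum_{u\to v}\lambda_u\,\ell(\mathrm{fw}_u(i)),\qquad \gamma_u(i)=\ell(\mathrm{bw}_u(i)),\qquad\gamma_o(i)=1,$$

and define, recursively along $\prec$,

$$\ell(i)=\begin{cases}m_c(\gamma_c(i)),& i\text{ forward on }W_c,\ c\text{ a leaf},\\ \kappa_v(q_v(i)),& i\text{ forward on }W_v,\ v\text{ hidden},\\ \lambda_u\,\gamma_v(i)\,\kappa_v'(q_v(i)),& i\text{ backward on }W_u,\ u\to v.\end{cases}\tag{4.1}$$

Levels are nondecreasing along calls of one type. Let $\gamma_c^S$ be the level of the last backward call on $W_c$. The *value* of the schedule is

$$\mathrm{Val}(S)=\sup_{\text{plans}}\ \sum_{c=1}^C\mathbb E\big[X_c\,B_c(\gamma_c^S)\big].\tag{4.2}$$

This problem involves neither $d$ nor the widths.

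### 4.2 AN OPTIMAL DECOUPLED ATTACK

In any attack, let $e_i$ be the unit vector obtained by orthonormalizing the query of call $i$ against the earlier directions of its type. If the query lies in their span, choose a new orthogonal direction by a fixed rule. Let $\Pi_i$ project onto the earlier directions of the opposite type on the same matrix $W$. The *innovation* of a forward call is

$$g_i=(I-\Pi_i)We_i+\Pi_i\tilde g_i,\tag{4.3}$$

where $\tilde g_i$ is fresh standard Gaussian noise. For a backward call, replace $W$ by $W^\top$. The owner of $W$ can compute $g_i$ with one product, and queries may depend on the innovations of preceding calls.

**Lemma 1. *Innovations.*** *Consider an attack with at most $Q<\min_u n_u$ calls. The $g_i$ are independent standard Gaussian vectors, independent of $w$ and the seed. Each $e_i$ is a function of $w$, the seed and $(g_j)_{j\prec i}$. For each matrix $W$ and every $a$ in the span of its forward directions,*

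$$Wa=\sum_{i\text{ forward}}\langle e_i,a\rangle g_i+\sum_{j\text{ backward}}\langle g_j,a\rangle e_j-Ra,\qquad \mathbb E\|R\|\le2\sqrt Q,\tag{4.4}$$

*where the sums run over calls on $W$ and $R$ does not depend on $a$.*

In Algorithm 1, $i^-$ is the previous call of the same type as $i$, and missing messages are zero.

> **Algorithm 1: Decoupled attack for given plans**
>
> **For** each call $i$, once its predecessors have finished:
>
> 1. If $\ell(i)=\ell(i^-)$, make no product, set $s(i)=s(i^-)$, and skip steps 2–4.
> 2. For the hidden layer $v$ in (4.1), if there is one, put $q=q_v(i)$, $Z=\sum_{u\to v}\sqrt{\lambda_u}\,s(\mathrm{fw}_u(i))$ and $\omega=s(\mathrm{bw}_v(i))$. At the root, put $\omega=w$.
> 3. In the three cases of (4.1), let the query be respectively a coordinatewise sample of $\mathbb E[X_c\mid\mathcal F_{\gamma_c(i)}]$, the vector $\sigma_v^{[q]}(Z)$, or the vector $\sqrt{\lambda_u}\,\omega\odot(\sigma_v')^{[q]}(Z)$.
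> 4. Compute $g_i$ and send $s(i)=s(i^-)+\sqrt{\ell(i)-\ell(i^-)}\;g_i$.
>
> **Output:** each client samples $\eta$ coordinatewise and projects it onto its budget.

In each coordinate, client $c$ treats its clean feature as $X_c^0$ and the backward messages $s(j)$ on $W_c$ as the values $B_c(\ell(j))$. It draws each sample from the conditional law prescribed by its plan, given that coordinate's history.

As in DecVFAL, every layer uses the latest messages that it has. The difference is that it evaluates the conditional mean of its final activation or derivative. A stale message is then a correct partial sum, and later messages only add to it.

## 5 CONVERGENCE ANALYSIS

**Theorem 1. *The value of every schedule.*** *Suppose Assumptions 1 and 2 hold and $p\in\{2,\infty\}$.*

*(a) For any schedules $S_d$ with $o(d)$ calls and any attacks on them, the output $x$ satisfies $F(x)/\sqrt d\le\mathrm{Val}(S_d)+o_P(1)$.*

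*(b) For a fixed schedule $S$ and fixed plans, Algorithm 1 satisfies $F(x)/\sqrt d\to\sum_c\mathbb E[X_cB_c(\gamma_c^S)]$ in probability.*

**Chains.** Now let $C=1$ and $p=2$, with $L$ hidden layers and non-affine activations. Layer $k$ consists of $\sigma_k$ and the matrix feeding it. Define

$$\varphi_k=\kappa_k'\circ\kappa_{k-1}\circ\cdots\circ\kappa_1,\qquad\Gamma=\prod_{k=1}^L\varphi_k,\qquad\pi_k=\frac{\varphi_k'/\varphi_k}{\Gamma'/\Gamma}.$$

The $\pi_k(q)$ are positive and sum to one. We call $\pi_k$ the *curvature share* of layer $k$.

Number the backward calls on layer 1 by $j=1,2,\dots$. From call $j$, trace the latest available calls up the backward pass to layer $k$, and then down the forward pass to layer 1. If the forward call so reached is preceded by $j-D_{k,j}$ backward calls on layer 1, we call $D_{k,j}\ge1$ the *staleness* of layer $k$ at step $j$.

An infinite schedule with finite pasts is *periodic* if, for all $j$ beyond some $j_0$, these traces exist, $D_{k,j}$ has period $N$ in $j$, and $D_{1,j}=1$. Let $S_T$ consist of call $T$ and its past. Consider the random walk that jumps from $j$ to $j-D_{k,j}$ with probability $\pi_k(q)$. It is irreducible modulo $N$. Let $\bar D(q)$ be its stationary mean jump length.

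**Theorem 2. *Sharp rates.*** *Consider such a chain and a periodic schedule. Put $q_-=1-\epsilon^2$ and $\beta=\epsilon^2\Gamma'(1)/\Gamma(1)\in(0,\infty]$, and let $T\to\infty$.*

*(a) If $\beta>1$, let $q_*\in(q_-,1)$ solve $(q_*-q_-)\Gamma'(q_*)=\Gamma(q_*)$. Put $\rho(q)=\sqrt{\Gamma'(\max\{q,q_*\})}$ and $V_\infty=\int_{q_-}^1\rho\,dq$. Then*

$$V_\infty-\mathrm{Val}(S_T)=\frac{1+o(1)}{2T}\Big(\int_{q_*}^1\sqrt{\rho'(q)\bar D(q)}\,dq\Big)^2 .$$

*(b) If $\beta<1$, put $V_\infty=\epsilon\sqrt{\Gamma(1)}$. Then $V_\infty-\mathrm{Val}(S_T)=e^{-(\Lambda+o(1))T}$, where $\Lambda>0$ gives spectral radius one to the $N\times N$ matrix*

$$A(\Lambda)_{ji}=\beta\sum_k\pi_k(1)\,e^{\Lambda D_{k,j}}\,\mathbf 1\{i\equiv j-D_{k,j}\bmod N\}.$$

**The Dual-Level Schedule.** The following schedule models the two mechanisms of DecVFAL. The first few layers form the bottom module. In each *period*, every layer makes a forward call and then a backward call, and the bottom module makes $N-1$ further forward–backward sweeps.

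Let $\tau_k$ be the round-trip latency to layer $k$, measured in periods. The $\tau_k$ are nondecreasing even integers that vanish in the bottom module. The link above layer $k$ takes $(\tau_{k+1}-\tau_k)/2$ periods in each direction. Ordinary backpropagation has $N=1$ and $\tau=0$.

**Corollary 1.** *In the setting of Theorem 2(a), let $\pi_B$ be the total curvature share of the bottom module. After $M$ periods of the dual-level schedule, the optimal attack falls short of $V_\infty$ by*

$$\frac{1+o(1)}{2M}\Big(\int_{q_*}^1\sqrt{\rho'\,\mathcal D}\,dq\Big)^2,\qquad \mathcal D=\frac1{1+\pi_B+\dots+\pi_B^{N-1}}+\sum_k\pi_k\tau_k .\tag{5.1}$$

The first term of $\mathcal D$ measures the benefit of lazy steps, which saturates geometrically in $N$. The second measures the price of parallelism, which is the curvature-weighted mean latency.

**Speedup.** Put each layer in its own module and let $\tau_k=2(k-1)$. On these links, ordinary backpropagation completes one propagation every $2L-1$ periods. For each schedule, count the periods needed for its value to reach $V_\infty-\delta$. The *speedup* $\mathcal S_L$ is the limit, as $\delta\to0$, of the ordinary count divided by the dual-level count. It exists whenever $\beta\ne1$.

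**Theorem 3. *When decoupling pays.*** *Consider a chain with $p=2$ whose layers share one non-affine activation $\sigma$. Assume the regularity condition $\kappa''(1-t)\asymp t^{b-1}$ as $t\downarrow0$, for some $b\in(0,1]$. Put $\chi=\mathbb E\sigma'(\xi)^2$. For fixed $\sigma,\epsilon,N$, as $L\to\infty$ through depths with $\beta\ne1$,*

$$\mathcal S_L=\begin{cases}\Theta(L),&\chi<1,\\ \Theta(1),&\chi=1,\\ 1+O(1/L),&\chi>1.\end{cases}$$

The squared input gradient scales as $\Gamma(1)=\chi^L$, so the three cases correspond to vanishing, stable and exploding gradients. The limits are taken in the order $d\to\infty$, $\delta\to0$, $L\to\infty$.

**Proof Sketch.** For any attack, the output is nearly the inner product of the final input with a combination of backward innovations (Lemma 3). Innovations outside the past of a call look independent of its query, even when their coefficients are chosen afterwards (Lemma 2). This turns (4.1) into inequalities that every attack obeys. For a chain, the value becomes the length $\int\sqrt{dq\,d\gamma}$ of a planar path (Lemma 5). Staleness forces the path to lag behind the graph of $\Gamma$, and optimizing the lag gives Theorem 2. Theorem 3 follows by locating the curvature in a deep chain. Appendix B contains the full proofs.

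## 6 EXAMPLES

**Smooth Activations.** The regularity condition holds with $b=1$ if $\sigma$ is non-affine and $\sigma'$ is Lipschitz. The normalized logistic function has $\chi\le1/4$, so its speedup is linear in depth. Normalized tanh has $\chi>1$, because $\kappa$ is strictly convex with $\kappa(0)=0$ and $\kappa(1)=1$. Its speedup tends to one.

**ReLU.** Here $\kappa'(q)=1-\arccos(q)/\pi$, so $\chi=1$, $b=1/2$, and $\beta=\infty$ at every radius. Fix $L\ge2$. As $q\to1$, all the ratios $\varphi_k'/\varphi_k$ are asymptotically equal, and hence $\pi_k\to1/L$. Now let $\epsilon\to0$ in (5.1). Lazy steps in the first layer alone save a factor $(1-L^{-N})/(1-L^{-1})<L/(L-1)$ in full propagations. Both mechanisms together give

$$\mathcal S_L\to\frac{2L-1}{L-1+(1-L^{-1})/(1-L^{-N})}\le2 .$$

**A Linear Server.** Suppose the clients' chains meet at a root with the identity activation. Then $\kappa_o'\equiv1$, so by (4.1) the first backward message from the server to each client already has its final level. The problem splits into $C$ separate chain problems, and further server calls add nothing.

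## 7 CONCLUSIONS

On wide random VFL networks, one recursion determines the best attack that a schedule permits. For chains with $\ell_2$ budgets, the speedup from decoupling depends on where the curvature lies, and it can be far smaller than the gain in throughput.

These results compare optimal attacks for the inner maximization at random initialization. They do not contradict the training speedups measured for DecVFAL. Trained weights, narrow embeddings feeding a nonlinear server, and explicit $\ell_\infty$ rates are not treated here.

## REFERENCES

Anonymous. Accelerate vertical federated adversarial learning with dual-level decoupled backpropagation. Manuscript under double-blind review, n.d.

P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

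F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 27, 2026.

S. Bubeck, Y. Cherapanamjeri, G. Gidel, and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863, 2021.

I. Colin, L. Dos Santos, and K. Scaman. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: General theory. arXiv:2608.29416, 2026.

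Z. Huo, B. Gu, Q. Yang, and H. Huang. Decoupled parallel backpropagation with convergence guarantee. *ICML*, 2018.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

A. Montanari and E. Subag. Tight Lipschitz hardness for solving random polynomial equations. arXiv:2611.28390, 2026.

A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

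J. Seidman, M. Fazlyab, V. Preciado, and G. Pappas. Robust deep learning as optimal control: Insights and convergence guarantees. arXiv:2005.00616, 2020.

E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Zhang, T. Zhang, Y. Lu, Z. Zhu, and B. Dong. You only propagate once: Accelerating adversarial training via maximal principle. *NeurIPS*, 2019.

## A BACKGROUND

**Dual Activations** (Daniely et al., 2016). If $\hat\sigma_k$ are the normalized Hermite coefficients of $\sigma$, then

$$\kappa(q)=\sum_k\hat\sigma_k^2q^k,\qquad\kappa'(q)=\mathbb E\big[(\sigma')^{[q]}(\sqrt q\,\xi)^2\big].$$

Both functions are continuous and nondecreasing on $[0,1]$. We extend each by its value at 1. A non-affine Lipschitz function is not a polynomial, so in that case every derivative of $\kappa$ is positive on $(0,1)$. The same then holds for $\varphi_k$ and $\Gamma$.

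**Gaussian Conditioning** (Bayati & Montanari, 2011). Suppose a standard Gaussian matrix $W$ is queried adaptively from the left and right. Let $P$ and $P'$ project onto the spans of the left and right queries. Conditionally on the history, $(I-P)W(I-P')$ has the law of $(I-P)\tilde W(I-P')$, where $\tilde W$ is an independent copy of $W$.

**Gaussian Estimates** (Vershynin, 2018). An $n\times Q$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt Q$. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2K^2}$. By Dudley's inequality, a centered Gaussian process on a ball of bounded radius in $\mathbb R^Q$, with $K$-Lipschitz $L^2$ increments, has expected supremum $O(K\sqrt Q)$.

## B PROOFS

The letter $K$ denotes constants that may change from line to line.

### B.1 PROOF OF LEMMA 1

Reveal the calls in a linear order extending $\prec$. By Gaussian conditioning, $(I-\Pi_i)We_i$ is conditionally standard Gaussian on the range of $I-\Pi_i$. The noise in (4.3) fills the remaining directions. This proves the first claim.

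Let $i$ be a forward call and $j\prec i$ a backward call on $W$. Since $e_i$ is orthogonal to the earlier forward directions, $\langle e_j,We_i\rangle=\langle g_j,e_i\rangle$. Hence

$$We_i=g_i+\sum_{j\prec i\text{ backward}}\big(\langle g_j,e_i\rangle-\langle e_j,g_i\rangle\big)e_j .$$

This identity and its transpose prove the second claim by induction. The identity also gives (4.4) with $R=\sum_{j,i}r_{ji}e_je_i^\top$, where $r_{ji}=\langle e_j,g_i\rangle$ if $j\prec i$, and $r_{ji}=\langle g_j,e_i\rangle$ otherwise. Each $r_{ji}$ is a coordinate of the later innovation along one of an orthonormal family of previously determined directions. Thus the $r_{ji}$ are independent $N(0,1)$, and $\mathbb E\|R\|\le2\sqrt Q$. ∎

### B.2 INDEPENDENCE AFTER ADAPTIVE SELECTION

We identify $s\in\mathbb R^n$ with the random variable $s(\iota)$, where $\iota$ is a uniform coordinate. Its $L^2$ norm is $\|s\|/\sqrt n$.

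**Lemma 2. *Coupling.*** *Fix $J,K_0,\delta$ and a set $\mathcal I\subseteq\{1,\dots,J\}$. Let $\{0\}=V_0\subseteq\dots\subseteq V_J\subseteq\mathbb R^n$ be random subspaces of dimension $o(n)$. For $l\in\mathcal I$, let $G_l$ be a standard Gaussian matrix, independent of $V_{l-1}$, with $o(n)$ columns that lie in $V_l$. With probability $1-e^{-\Omega(n)}$, the following holds simultaneously for all lists*

$$s_l=G_l\alpha_l,\ \|\alpha_l\|\le K_0\quad(l\in\mathcal I),\qquad s_l\in V_l,\ \|s_l\|\le K_0\sqrt n\quad(l\notin\mathcal I).$$

*There are variables $\tilde s_l$, coupled with $\iota$, such that $\|\tilde s_l-s_l(\iota)\|_{L^2}\le\delta$. For $l\in\mathcal I$, the variable $\tilde s_l$ is $N(0,\|\alpha_l\|^2)$ and independent of $(\tilde s_1,\dots,\tilde s_{l-1})$. If $1\notin\mathcal I$, then $\tilde s_1$ has the law of $s_1(\iota)$.*

**Proof.** Fix $l\in\mathcal I$, condition on $V_{l-1}$, and first fix $s_{<l}$ and $\alpha_l$. Let $\mathcal W$ be the quadratic Wasserstein distance between the law of $s_{\le l}(\iota)$ and the product of the law of $s_{<l}(\iota)$ with $N(0,\|\alpha_l\|^2)$.

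Take $\delta'>0$. By Markov's inequality, all but $\delta'^2n$ coordinates fall into a bounded number of cells on which $s_{<l}$ varies by at most $\delta'$. Treat the other coordinates as singleton cells. Empirical Gaussian laws converge in mean squared Wasserstein distance, so transporting within cells gives $\mathbb E\mathcal W\le K\delta'+o(1)$, uniformly in the fixed vectors.

The distance $\mathcal W$ is $K_0/\sqrt n$-Lipschitz in $G_l$. Hence $\mathcal W\le K\delta'$ with probability $1-e^{-\Omega(n)}$. On the event $\|G_l\|\le3\sqrt n$, it is also $K$-Lipschitz in $(s_{<l}/\sqrt n,\alpha_l)$. This parameter ranges over a bounded set of dimension $o(n)$, so a net of size $e^{o(n)}$ makes the bound uniform.

Now build the variables inductively. For $l\notin\mathcal I$, append $s_l(\iota)$. For $l\in\mathcal I$, the triangle inequality shows that $\mathrm{Law}(\tilde s_{<l})\otimes N(0,\|\alpha_l\|^2)$ is within $K\delta'$ of the law of $s_{\le l}(\iota)$. Take an optimal coupling and extend it to $\iota$. This preserves the joint law of $\tilde s_{<l}$, and thus all earlier independence statements. Finally take $\delta'$ small. ∎

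The exponential bound permits a union over polynomially many choices of subspaces. We also use the following consequence of Assumption 1.

**Continuity.** Suppose $(Z,\omega)$ is within $o(1)$ in $L^2$ of $(\tilde Z,\tilde\omega)$, where $\tilde Z$ is standard normal and $\tilde\omega$ is centered normal with bounded variance. Then

$$\|\sigma(Z)-\sigma(\tilde Z)\|_{L^2}+\|\omega\sigma'(Z)-\tilde\omega\sigma'(\tilde Z)\|_{L^2}=o(1).\tag{B.1}$$

Indeed, $\sigma$ is Lipschitz, $\sigma'(Z)-\sigma'(\tilde Z)$ is bounded and tends to zero in probability, and $\tilde\omega$ has bounded fourth moment.

### B.3 THE OUTPUT OF AN ARBITRARY ATTACK

Append one forward pass at the attack's output, after all other calls. This does not change $\mathrm{Val}$. From now on, $a_u$ and $z_v$ refer to this pass, so (4.4) applies to $a_u$. Let $Q=o(d)$ be the total number of calls.

For a forward call $i$ on $W_u$, put $\alpha_i=\langle e_i,a_u\rangle$. Define

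$$Z_v=\sum_{u\to v}\sqrt{\lambda_u}\sum_{i\text{ forward on }W_u}\alpha_ig_i,\qquad U_v=z_v-Z_v .$$

Starting from $w_o=w$, define down the tree, for $u\to v$ and backward calls $j$ on $W_u$,

$$p_v=\frac{w_v\odot\sigma_v'(Z_v)}{\sqrt{n_v}},\qquad\alpha_j=\sqrt{\lambda_u}\,\langle e_j,p_v\rangle,\qquad w_u=\sum_j\alpha_jg_j .$$

**Lemma 3. *Linearization.*** *We have $\|a_u\|=1+o_P(1)$, $\|U_v\|=O_P(\sqrt d)$, and*

$$F(x)=\sum_c\langle w_c,a_c\rangle+o_P(\sqrt d).$$

**Proof.** Let the columns of $H_u$ be the backward innovations of $W_u$, with $H_o=w$. Let $G_v$ collect the forward innovations of the matrices feeding $v$. These two matrices are independent when $u=v$, and $\|G_v\|\le3\sqrt{n_v}$ with probability tending to one. Condition on $G_v$ and apply Dudley's inequality to $(\alpha,\alpha')\mapsto\langle H_v\alpha',\sigma_v(G_v\alpha)\rangle/\sqrt{n_v}$. This gives

$$\sup_{\|\alpha\|\le2}\ \|H_v^\top\sigma_v(G_v\alpha)\|/\sqrt{n_v}=O_P(\sqrt Q).\tag{B.2}$$

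We show up the tree that $\|a_u\|=1+o_P(1)$ and $\|H_u^\top a_u\|=O_P(\sqrt d)$. Both hold at a leaf, since $\|H_c\|=O_P(\sqrt d)$. Suppose they hold for the children of $v$. Then (4.4) gives $\|U_v\|=O_P(\sqrt d)=o_P(\sqrt{n_v})$. The coefficients of $Z_v$ have norm $1+o_P(1)$, so Lemma 2 and (B.1) give $\|a_v\|=1+o_P(1)$. By (B.2),

$$\|H_v^\top a_v\|\le O_P(\sqrt Q)+K\|H_v\|\,\|U_v\|/\sqrt{n_v}=O_P(\sqrt d).$$

Going down the tree, $\|p_v\|$ and the norms of the backward coefficients are bounded by a constant with probability tending to one. Write

$$\langle w_v,a_v\rangle=\frac{\langle w_v,\sigma_v(Z_v)\rangle}{\sqrt{n_v}}+\int_0^1\Big\langle\frac{w_v\odot\sigma_v'(Z_v+tU_v)}{\sqrt{n_v}},\,U_v\Big\rangle dt .$$

The first term is $O_P(\sqrt Q)$ by (B.2). By Lemma 2 and (B.1), the first vector in the integrand is within $o_P(1)$ of $p_v$, uniformly in $t$. Using (4.4) again,

$$\langle w_v,a_v\rangle=\langle p_v,U_v\rangle+o_P(\sqrt d)=\sum_{u\to v}\langle w_u,a_u\rangle+o_P(\sqrt d).$$

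Apply this from the root downwards. ∎

Define the *realized level* $\hat\ell(i)$ as the sum of $\alpha_j^2$ over calls $j\preceq i$ of the same type as $i$. Define $\hat q_v(i)$ and $\hat\gamma_u(i)$ from $\hat\ell$ as in Section 4.1.

**Lemma 4. *Bound the information in a stale call.*** *Uniformly over calls $i$,*

$$\hat\ell(i)\le o_P(1)+\begin{cases}\kappa_v(\hat q_v(i)),& i\text{ forward on }W_v,\ v\text{ hidden},\\ \lambda_u\hat\gamma_v(i)\,\kappa_v'(\hat q_v(i)),& i\text{ backward on }W_u,\ u\to v.\end{cases}$$

**Proof.** In the two cases, let $f=\sqrt{n_v}\,a_v$ and $f=\sqrt{\lambda_un_v}\,p_v$, respectively. Let $y$ be the projection of $f$ onto the directions of the calls $j\preceq i$ of the same type. In coordinate averages,

$$\hat\ell(i)=2\,\mathbb E[yf]-\mathbb E[y^2].\tag{B.3}$$

Split $Z_v=Z^-+Z^+$ and $w_v=w^-+w^+$ according to whether an innovation's call precedes $i$. At the root, $w^-=w$. By Lemma 1, the subspaces containing $Z^-,w^-,y$ are independent of the innovations in $Z^+,w^+$. So Lemma 2 applies to the list $(Z^-,w^-,y,Z^+,w^+)$, simultaneously for all $i$.

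In the resulting coupling, the four Gaussian variables are independent, and $(\tilde Z^+,\tilde w^+)$ is independent of $(\tilde Z^-,\tilde w^-,\tilde y)$. The variances of $\tilde Z^-$ and $\tilde w^-$ are $\hat q_v(i)$ and $\hat\gamma_v(i)$. Rescale $\tilde Z^\pm$ by $1+o_P(1)$ so that their sum $\tilde Z$ is standard. By (B.1), we may replace $f$ in (B.3) by $\sigma_v(\tilde Z)$ or by $\sqrt{\lambda_u}(\tilde w^-+\tilde w^+)\sigma_v'(\tilde Z)$.

The right side of (B.3) is then at most the second moment of this variable's conditional mean given $(\tilde Z^-,\tilde w^-,\tilde y)$, up to $o_P(1)$. By Appendix A and uniform continuity, this is the claimed bound. ∎

### B.4 PROOF OF THEOREM 1

**Part (a), extracting a plan.** Fix $\delta>0$ and a client $c$. Let $i_l$ be the first forward call on $W_c$ with $\hat\ell\ge l\delta$, for $l=1,\dots,J=\lfloor1/\delta\rfloor$. Let $y_l$ be the projection of $\sqrt d\,a_c$ onto the forward directions up to $i_l$. The calls $i_l$ cut the sum defining $w_c$ into consecutive blocks $s_0,\dots,s_J$.

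Apply Lemma 2 to the list $(x_c^0,s_0,y_1,s_1,\dots,y_J,s_J)$, with a union bound over the at most $Q^J$ choices of the $i_l$. For each realization in the resulting event, define a plan as follows.

- Let $X_c^0$ be the first coupled variable, and let $\eta=\eta_c(\iota)$.
- Join the partial sums of the $\tilde s_l$ by independent Brownian bridges, and continue with an independent Brownian motion. Call the result $B_c$.
- Let $\mathcal F_\gamma$ be generated by $X_c^0$, by $B_c$ on $[0,\gamma]$, and by the $\tilde y_l$ with $\hat\gamma_c(i_l)\le\gamma$.

Each $\tilde s_l$ is independent of all earlier entries of the list, so $B_c$ is an $\mathcal F$-Brownian motion. Since $\epsilon<1$, the variable $X_c$ is within $o_P(1)$ of $\sqrt d\,a_c(\iota)$ in $L^2$. Writing $\hat\gamma_c^S$ for the last realized backward level, we obtain

$$\langle w_c,a_c\rangle/\sqrt d=\mathbb E[X_cB_c(\hat\gamma_c^S)]+o_P(1).\tag{B.4}$$

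Moreover,

$$m_c(\hat\gamma_c(i_l))\ge2\mathbb E[X_c\tilde y_l]-\mathbb E\tilde y_l^2=\hat\ell(i_l)-o_P(1).$$

As $m_c$ is nondecreasing, with probability tending to one every forward call on $W_c$ satisfies

$$\hat\ell(i)\le m_c(\hat\gamma_c(i))+2\delta.\tag{B.5}$$

**Part (a), absorbing the errors.** The schedule may be long, so we must prevent these errors from accumulating. Fix $\theta>0$ and shift each plan by setting $\mathcal F'_\gamma=\mathcal F_{\gamma+\theta}$ and $B_c'(\gamma)=B_c(\gamma+\theta)-B_c(\theta)$. The new plan has $m_c'(\gamma)=m_c(\gamma+\theta)$. Let $\ell$ denote the levels of the shifted plans.

Assign a tolerance to each type. Forward calls at leaves get $2\delta$. Proceed up the tree and then down. Each remaining type gets $\delta$ plus the largest change in its rule in (4.1) when the levels that it reads move by their tolerances. There are finitely many types, levels are bounded, and the rules are uniformly continuous on bounded sets. So all tolerances tend to zero with $\delta$, independently of the schedule. Choose $\delta$ so that they are all at most $\theta$.

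We claim that $\hat\ell(i)-\ell(i)$ never exceeds the tolerance of its type. Induct along $\prec$. Lemma 4 and monotonicity handle all calls except forward calls at leaves. For those, (B.5) gives

$$\hat\ell(i)\le m_c(\gamma_c(i)+\theta)+2\delta=\ell(i)+2\delta .$$

In particular, $\hat\gamma_c^S\le\gamma_c^S+\theta$. The increments of $B_c$ after $\hat\gamma_c^S$ are independent of $X_c$. Therefore

$$\mathbb E[X_cB_c(\hat\gamma_c^S)]=\mathbb E[X_cB_c(\gamma_c^S+\theta)]\le\mathbb E[X_cB_c'(\gamma_c^S)]+\sqrt\theta .$$

Lemma 3 and (B.4) give $F(x)/\sqrt d\le\mathrm{Val}(S_d)+C\sqrt\theta+o_P(1)$. Since $\theta$ is arbitrary, (a) follows.

**Part (b).** Delete the skipped calls, and give level 1 to the appended forward calls. Let $Z_v^\circ$ and $w_u^\circ$ be defined like $Z_v$ and $w_u$, but with coefficients $\alpha_i^\circ=\sqrt{\ell(i)-\ell(i^-)}$.

By Lemma 1, the innovations have independent standard Gaussian coordinates. Thus each input coordinate runs an independent copy of the plan, conditioned on its clean feature. The final projection changes the perturbation by $o_P(\sqrt d)$ in norm.

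For the three kinds of call, define the target $f$ to be, respectively, the vector of sampled values of $X_c$, the vector $\sigma_v(Z_v^\circ)$, and the vector $\sqrt{\lambda_u}\,w_v^\circ\odot\sigma_v'(Z_v^\circ)$. In each coordinate, the queries $y_i$ of one type are successive conditional means of the target. Their average second moments are $\ell(i)$. If $n$ is their dimension, the law of large numbers gives

$$\langle y_i,y_j\rangle/n\to\min\{\ell(i),\ell(j)\},\qquad\langle y_i,f\rangle/n\to\ell(i).$$

It follows that $e_i=(y_i-y_{i^-})/(\alpha_i^\circ\sqrt n)+o_P(1)$ and $\langle e_i,f\rangle/\sqrt n\to\alpha_i^\circ$.

At a leaf, $a_c=f/\sqrt d+o_P(1)$, so $\alpha_i\to\alpha_i^\circ$ for its forward calls. This includes the appended call, because its coefficient is nonnegative and the squared coefficients sum to $\|a_c\|^2$. Once this convergence holds for the children of $v$, we have $\|Z_v-Z_v^\circ\|=o_P(\sqrt{n_v})$. Lemma 3 then gives $a_v=f/\sqrt{n_v}+o_P(1)$, and the argument continues up the tree.

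Going down, (B.1) gives $\alpha_j\to\alpha_j^\circ$ for backward calls in the same way. Hence $\langle w_c,a_c\rangle/\sqrt d\to\mathbb E[X_cB_c(\gamma_c^S)]$, and Lemma 3 finishes the proof. ∎

### B.5 PROOFS OF THEOREM 2 AND COROLLARY 1

For a nondecreasing sequence $(q_i)$ in $[0,1]$, give level $q_i$ to each forward call on layer 1 that is preceded by exactly $i$ backward calls on that layer. Let $\Phi_j(q_0,\dots,q_{j-1})$ be the resulting level of backward call $j$. It is nondecreasing in $j$ and in the sequence. By (4.1),

$$\Phi_j\le\Gamma(q_{j-1})\ \text{ for all }j,\qquad\Phi_j=\prod_k\varphi_k(q_{j-D_{k,j}})\ \text{ for }j>j_0.\tag{B.6}$$

Write $D$ for the largest staleness.

**Lemma 5. *Path formula.*** *$\mathrm{Val}(S_T)$ is the maximum of*

$$\sum_{j=1}^T\sqrt{(q_j-q_{j-1})(\gamma_j-\gamma_{j-1})}$$

*over nondecreasing sequences with $q_-\le q_0$, $q_T\le1$, $\gamma_0=0$ and $\gamma_j\le\Phi_j(q_0,\dots,q_{j-1})$.*

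**Proof.** Given a plan, let $\gamma_j$ be its backward levels and put $q_j=m(\gamma_j)$. The $L^2$ distance from $X^0$ to the line through $X$ is at most $\epsilon$. Hence $q_0\ge(\mathbb EXX^0)^2\ge q_-$. The $j$-th Brownian increment is correlated only with the $j$-th increment of the martingale $\mathbb E[X\mid\mathcal F_{\gamma_j}]$. Cauchy–Schwarz therefore bounds the payoff by the displayed sum.

Conversely, given such sequences, put

$$X=\sqrt{q_0}\,X^0+\sum_j\sqrt{q_j-q_{j-1}}\,\xi_j+\sqrt{1-q_T}\,\xi .$$

Here $\xi_j$ is the normalized increment of $B$ over $[\gamma_{j-1},\gamma_j]$. The variable $\xi$, and any $\xi_j$ whose interval has length zero, are independent $\mathcal F_0$-measurable standard normals. The perturbation $\eta=\sqrt{q_0}X-X^0$ has squared norm $1-q_0\le\epsilon^2$. Also $m(\gamma_j)\ge q_j$, so by induction the plan's backward levels are at least $\gamma_j$. Its payoff equals the displayed sum. ∎

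Let $\Delta=V_\infty-\mathrm{Val}(S_T)$.

**Part (a), an identity for the gap.** The function $(q-q_-)\Gamma'(q)-\Gamma(q)$ is strictly increasing on $[q_-,1)$ and changes sign, so $q_*$ is well defined. Put $\hat\Gamma(q)=\int_{q_-}^q\rho^2$. This equals $\Gamma$ on $[q_*,1]$ and is a tangent line lying strictly below $\Gamma$ on $[q_-,q_*)$. Convexity gives $\rho\le K(1-q)^{-1/2}$. Integration by parts then gives

$$\int_{q_*}^1(1-q)^{3/4}\rho'\,dq<\infty.\tag{B.7}$$

By Cauchy–Schwarz, the integral in the theorem is finite.

Join the points $(q_j,\gamma_j)$ of an optimal path by segments, and extend it horizontally to $q_-$ and to 1. By (B.6), the lag $E=\Gamma(q)-\gamma$ is nonnegative along the path. Expanding the square below and integrating $(d\hat\Gamma-d\gamma)/\rho$ by parts gives

$$\Delta=\frac{\Gamma(1)-\gamma_T}{2\rho(1)}+\int_{q_*}^1\frac{\rho'}{2\Gamma'}\,E\,dq+\frac12\int\Big(\sqrt{\rho\,dq}-\sqrt{d\gamma/\rho}\Big)^2.\tag{B.8}$$

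The first term is zero if $\rho(1)=\infty$.

**Part (a), upper bound on the gap.** Choose a smooth function $H$ on $[q_-,1)$ that vanishes at $q_-$, is positive elsewhere, equals $(1-q)^{3/4}$ near 1, and satisfies $\int_{q_*}^1\bar D/H<1$. We place the path on the curve

$$y\mapsto\big(y+H(y)/T,\ \hat\Gamma(y)\big),\qquad q_-\le y\le\bar y:=1-T^{-3}.$$

For large $T$, both coordinates are increasing and the first is at most 1. Put $y_j=q_-$ for $j\le j_0$. Afterwards advance as far as allowed, by setting $y_j=\min\{\bar y,\hat\Gamma^{-1}(\Phi_j)\}$.

We show that $y_T=\bar y$. Fix a small $\delta>0$. Until the cap is reached, $y_j\ge\hat\Gamma^{-1}(\Gamma(q_{j-D}))\ge y_{j-D}+H(y_{j-D})/T$. Thus:

- crossing $[q_-,q_*-\delta]$ takes $O_\delta(1)$ steps, because $\Gamma>\hat\Gamma$ there;
- crossing $[q_*-\delta,q_*+\delta]$ takes $O(\delta T)$ steps;
- crossing $[1-\delta,\bar y]$ takes $O(\delta^{1/4}T)$ steps, because $(1-y)^{1/4}$ falls by at least $1/(4T)$ every $D$ steps.

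For the remaining interval, solve the Poisson equation of the walk modulo $N$:

$$\zeta_j-\sum_k\pi_k\zeta_{j-D_{k,j}}=\bar D-\sum_k\pi_kD_{k,j}.$$

The right side has stationary mean zero. By irreducibility there is a solution $\zeta_j(q)$ that is smooth in $q$. Let $Y'=(1-\delta)H(Y)/\bar D(Y)$ with $Y(0)=q_*+\delta/2$, and put

$$\underline y_j=Y(j/T)+Y'(j/T)\,\zeta_j(Y(j/T))/T.$$

Uniformly while $Y\le1-\delta/2$, Taylor expansion gives

$$\underline y_j=\sum_k\pi_k\,\underline y_{j-D_{k,j}}+\frac{(1-\delta)H+o(1)}T ,$$

with $\pi_k$ and $H$ evaluated at $Y(j/T)$. Applying the update rule to the preceding values of $\underline y$ gives the same expression with $H$ in place of $(1-\delta)H$. The rule is monotone. So once $y$ has exceeded $q_*+\delta$ for $D$ steps, it dominates a copy of $\underline y$ started at the next multiple of $N$.

Letting $\delta\to0$, the total number of steps is at most $T(\int_{q_*}^1\bar D/H+o(1))\le T$.

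By Cauchy–Schwarz on each step, the value of this path is at least

$$\int_{q_-}^{\bar y}\rho\sqrt{1+H'/T}\,dy\ \ge\ V_\infty-\frac1{2T}\int_{q_*}^1H\rho'\,dq-o(1/T).$$

Here we integrated by parts and used $\sqrt{1+x}\ge1+x/2-x^2$ for small $|x|$, $\int^{\bar y}\rho H'^2=O(\log T)$, and $\int_{\bar y}^1\rho=O(T^{-3/2})$.

Finally, take $H$ proportional to $\sqrt{\bar D/\rho'}$ on $[q_*,1)$, modified near 1 to the required form. By (B.7), the modification can change both $\int\bar D/H$ and $\int H\rho'$ by arbitrarily little. Hence

$$\limsup_{T\to\infty} T\Delta\le\tfrac12\Big(\int_{q_*}^1\sqrt{\rho'\bar D}\Big)^2 .$$

**Part (a), lower bound on the gap.** Fix a continuous $\psi\ge0$ with compact support in $(q_*,1)$ and $\psi^2\le\rho'/(2\bar D)$. Let $I\subset(q_*,1)$ be a compact interval containing this support in its interior. Write $h_j=q_j-q_{j-1}$, and let $\Xi_j$ be the contribution of step $j$ to the last term of (B.8).

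The two horizontal extensions have length $O(\Delta)$, so they miss $I$ for large $T$. On step $j$, we have $E\ge\Gamma(q)-\Gamma(q_{j-1})$. Thus (B.8) gives

$$\sum_j\big|[q_{j-1},q_j]\cap I\big|^2=O(\Delta),\qquad\sum_j\Xi_j\le\Delta,\qquad\int_IE\,dq=O(\Delta).$$

Since $\Delta\to0$, all steps within $2D+N$ indices of the support of $\psi$ lie inside $I$ and come after $j_0$. All sums below are over these steps. In particular, $\sum h_j^2=O(\Delta)$.

The oscillation of $E$ on step $j$ satisfies

$$\mathrm{osc}_j\le\int|\rho^2dq-d\gamma|\le K\big(\sqrt{h_j\Xi_j}+\Xi_j\big).$$

Therefore $\sum\mathrm{osc}_j^2=O(\Delta^{3/2})$, and by Cauchy–Schwarz,

$$\sum_ih_i\sum_{l=0}^{D}\mathrm{osc}_{i+l}=O(\Delta^{5/4}).\tag{B.9}$$

Let $\varpi_j(q)$ be $N$ times the stationary probability of $j$ modulo $N$. This is an invariant measure for the periodic walk on $\mathbb Z$, so the flow across every cut is the same. Averaging over one period identifies it:

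$$\sum_{j\ge i}\varpi_j(q)\sum_k\pi_k(q)\,\mathbf 1\{j-D_{k,j}<i\}=\bar D(q)\quad\text{for every }i.\tag{B.10}$$

Put $u_j=\sum_k\pi_k(q_j)(q_j-q_{j-D_{k,j}})$ and $E_j=\Gamma(q_j)-\gamma_j$. Taylor expansion of (B.6) gives $u_j\le(1+o(1))E_j/\Gamma'(q_j)$. Abbreviate $\varpi_j=\varpi_j(q_j)$ and $\psi_j=\psi(q_j)$. Expand $u_j$ into the steps $h_i$, exchange the sums, and apply (B.10) and uniform continuity. This yields

$$\sum_j\varpi_j\psi_ju_j=\int\psi\bar D\,dq+o(1),$$

$$\sum_j\varpi_j\psi_j^2u_j^2\le(1+o(1))\sum_j\varpi_j\frac{\psi_j^2E_j}{\Gamma'(q_j)}\,u_j=\int\frac{\psi^2\bar D}{\Gamma'}E\,dq+o(\Delta)\le\Delta+o(\Delta).$$

In the second line, (B.9) allows us to replace $E_j$ by the values of $E$ on step $i$. The last inequality is (B.8).

Finally, $\sum_j\varpi_j\le T+o(T)$, because $N$ consecutive weights sum to $N+o(1)$. Cauchy–Schwarz now gives $(\int\psi\bar D)^2\le\liminf T\Delta$. Letting $\psi\uparrow\sqrt{\rho'/(2\bar D)}$ proves (a).

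**Part (b).** Put $\rho=\sqrt{\Gamma(1)}/\epsilon$, $\beta_k=\beta\pi_k(1)$, $t_j=1-q_j$, and $\tilde t_j=(\Gamma(1)-\gamma_j)/\rho^2$. If $(h_j)$ is a positive Perron vector of $A(\Lambda)$, extended periodically, then $h_je^{-\Lambda j}$ solves the recursion $t_j=\sum_k\beta_kt_{j-D_{k,j}}$.

For the upper bound, take $\gamma_j=\Phi_j$ and $q_j=q_-+\gamma_j/\rho^2$. The partial derivatives of the product in (B.6) are nondecreasing in all arguments. Hence $t_j=\tilde t_j\le\sum_k\beta_kt_{j-D_{k,j}}$ for $j>j_0$. It follows that $\Delta\le\rho t_T\le Ke^{-\Lambda T}$.

For the lower bound, extend an optimal path horizontally to $(q_-,0)$ at its start. At its end, extend it horizontally and then vertically to $(1,\Gamma(1))$. Along the extended path,

$$\Delta=\frac12\int\Big(\sqrt{\rho\,dq}-\sqrt{d\gamma/\rho}\Big)^2 .$$

This gives $t_T\le2\Delta/\rho$. Minkowski's inequality on the part after step $j$ gives $|t_j^{1/2}-\tilde t_j^{1/2}|\le\sqrt{2\Delta/\rho}$. Thus, for any fixed $\delta\in(0,1)$,

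$$t_j\ge(1-\delta)\tilde t_j-K_\delta\Delta .$$

We have $\tilde t_0=\epsilon^2$, and (B.6) gives $\tilde t_j\ge t_{j-1}/K$. Since $\Delta\to0$, the numbers $t_0,\dots,t_{j_0}$ stay bounded away from zero. For $j>j_0$, differentiability at 1 gives a $\delta'>0$ such that

$$t_j\ge(1-\delta)^2\sum_k\beta_k\min\{t_{j-D_{k,j}},\delta'\}-K_\delta\Delta .$$

Choose $\Lambda_\delta$ so that $A(\Lambda_\delta)$ has spectral radius $(1-\delta)^{-2}$. Scale its positive Perron vector $h$ so that its entries are below $\delta'$ and below the bound on $t_0,\dots,t_{j_0}$. Induction gives

$$t_j\ge h_je^{-\Lambda_\delta j}-K_\delta\Delta/(1-\beta).$$

Taking $j=T$ shows that $\Delta$ is at least a constant times $e^{-\Lambda_\delta T}$. Since $\Lambda_\delta\to\Lambda$ as $\delta\to0$, (b) follows. ∎

**Proof of Corollary 1.** At the $n$-th sweep of a period, a bottom layer has staleness 1 and an upper layer $k$ has staleness $n+N\tau_k$. Start the walk at the end of a period. The expected number of jumps until it next lands on the end of a period is $J=1+\pi_B+\dots+\pi_B^{N-1}$. The last jump uses upper layer $k$ with probability $J\pi_k$. So the expected distance covered is $N(1+J\sum_k\pi_k\tau_k)$. The renewal–reward theorem gives $\bar D=N\mathcal D$. Apply Theorem 2(a) with $T=MN$. ∎

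### B.6 PROOF OF THEOREM 3

Implicit constants in this section do not depend on $L$. Let $r_k(q)$ be the $k$-th iterate of $\kappa$, and put $t=1-q$ and $t_k=1-r_k(q)$. Then $\Gamma=r_L'$, and $\pi_k$ is proportional to

$$f_k:=\frac{\varphi_k'}{\varphi_k}=\frac{\kappa''(r_{k-1})}{\kappa'(r_{k-1})}\,r_{k-1}'\asymp t_{k-1}^{\,b-1}\,r_{k-1}' .$$

The last estimate holds whenever $r_{k-1}$ is bounded away from zero. For $\chi\le1$, this follows from $r_k\ge q\ge q_-$. Convexity and the product rule give

$$r_k'\le t_k/t,\qquad\Gamma'=\Gamma\sum_kf_k,\qquad\Gamma''\ge\Gamma\sum_{k\ne l}f_kf_l.\tag{B.11}$$

When $\beta>1$, let $\nu(dq)=\sqrt{\rho'}\,dq$ on $[q_*,1]$, and let $\mathbb E_\nu$ denote the normalized average. Corollary 1 gives

$$\mathcal S_L=\frac{2L-1}{(\mathbb E_\nu\sqrt{\mathcal D})^2},\qquad\frac1N\le\mathcal D-2\sum_k(k-1)\pi_k\le1 .$$

In particular, $\mathcal S_L\ge1$. By Cauchy–Schwarz, an interval $I$ with right endpoint $y<1$ satisfies

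$$\nu(I)\le\big(|I|^2\,\Gamma'(y)\big)^{1/4}.\tag{B.12}$$

**Case $\chi<1$.** Here $t_k\le\chi^kt$, so

$$\pi_k\le f_k/f_1\lesssim(t_{k-1}/t)^b\le\chi^{b(k-1)} .$$

If $\beta>1$, then $\mathcal D\asymp1$ and $\mathcal S_L\asymp L$.

If $\beta<1$, ordinary backpropagation has exponent $\log(1/\beta)/(2L-1)$ per period. The dual-level exponent is at most $N\log(1/\beta)$, because every staleness is at least 1. Extra calls may be ignored, so it is at least the exponent $\Lambda$ for $N=1$, which solves

$$\sum_k\pi_k(1)e^{\Lambda(2k-1)}=1/\beta .$$

By the geometric decay of $\pi_k$, the logarithm of the left side is at most $K\Lambda$ whenever $\Lambda\le1/K$. Also $\beta\ge\epsilon^2f_1(1)$, so $\log(1/\beta)$ is bounded. Hence $\Lambda\gtrsim\log(1/\beta)$, and again $\mathcal S_L\asymp L$.

**Case $\chi=1$.** Put $h(q)=\kappa(q)-q\asymp t^{1+b}$. Then $t_{k+1}^{-b}-t_k^{-b}\asymp1$, so $t_k^b\asymp t^b/(1+kt^b)$. Since $r_k(q+h(q))-r_k(q)=h(r_k(q))$, convexity gives

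$$r_k'\le h(r_k)/h(q)\lesssim(t_k/t)^{1+b}.$$

With $u=Lt^b$, it follows that $\Gamma\lesssim(1+u)^{-1-1/b}$ and

$$\sum_kf_k\lesssim t^{b-1}\sum_{k\ge0}(1+kt^b)^{-2}\lesssim1/t .$$

Therefore $t^2\Gamma'\lesssim L^{-1/b}u^{1/b}(1+u)^{-1-1/b}$. Summing (B.12) over dyadic ranges of $t$ bounds the total mass of $\nu$ by $KL^{-1/(4b)}$.

Now consider the range $L^{-1/b}\le t\le2L^{-1/b}$. There $t_k\asymp t$ and $\kappa'(r_k)=1-O(1/L)$ for $k\le L$. Hence $r_k'\asymp1$ and $f_k\asymp1/(Lt)$. By (B.11), $\Gamma\asymp1$, $\Gamma'\asymp1/t$, and $\rho'\gtrsim t^{-3/2}$ above $q_*$.

Since $\Gamma'/\Gamma\to\infty$ on this range, for large $L$ we have $\beta>1$ and the range lies above $q_*$. Its $\nu$-mass is $\gtrsim L^{-1/(4b)}$, a constant fraction of the total. On it, $\pi_k\asymp1/L$, so $\mathcal D\asymp L$. Thus $\mathcal S_L=\Theta(1)$.

**Case $\chi>1$.** By strict convexity, $\kappa$ has a unique fixed point $q^\circ\in[0,1)$. It satisfies $\kappa'(q^\circ)<1$, and $\kappa(q)<q$ on $(q^\circ,1)$. Fix $y_0\in(\max\{q^\circ,q_-\},1)$. Define $y_{j+1}=\kappa^{-1}(y_j)$ and $I_j=[y_j,y_{j+1}]$.

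On $[y_0,1)$, the ratio $(1-\kappa(q))/(1-q)$ lies between two constants greater than one. In particular, $q-\kappa(q)\asymp1-q$ there, and $|I_j|\asymp|I_{j+1}|\asymp1-y_j$. For $q\in I_j$ and $k\le j$, convexity gives

$$\frac{t_k}t\ \ge\ r_k'\ \ge\ \frac{r_k-r_{k+1}}{q-\kappa(q)}\ \gtrsim\ \frac{t_k}t .$$

So $f_k\asymp t_{k-1}^b/t$ grows geometrically for $k\le\min\{j,L\}$. Consequently,

$$\mathcal D\ge2\min\{j,L\}-K\quad\text{on }I_j.\tag{B.13}$$

The iterates of $y_0$ converge geometrically to $q^\circ$, and all derivatives of $r_L$ are nonnegative. Hence there is a $\theta<1$ such that, for $j\le L$,

$$\tfrac12|I_{j+1}|^2\,\Gamma'(y_{j+1})\le r_L(y_{j+2})-r_L(y_{j+1})\lesssim\theta^{L-j}.$$

By (B.12), $\nu(I_j)\lesssim\theta^{(L-j)/4}$, and the mass below $y_0$ is $O(\theta^{L/4})$.

On $I_L$, each of $\Gamma$, $f_L$, $f_{L-1}$ and $\sum_kf_k$ is of order $1/t$. So for large $L$, we have $\beta>1$ and $I_L$ lies above $q_*$. By (B.11), $\rho'\gtrsim t^{-2}$ there, and thus $\nu(I_L)\gtrsim1$.

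Combining these mass bounds with (B.13) gives $\mathbb E_\nu[2L-1-\mathcal D]=O(1)$. Since $\sqrt x\ge x$ on $[0,1]$,

$$1\ge\mathcal S_L^{-1/2}=\mathbb E_\nu\sqrt{\frac{\mathcal D}{2L-1}}\ge1-O(1/L).$$

This completes the proof. ∎
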